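# Growth Rates of Bayesian Functional Optimization under an RBF Prior with Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian functional optimization (BFO) maximizes a black-box functional over a ball of a reproducing kernel Hilbert space (RKHS). It chooses queries by an upper confidence bound (iGP-UCB), probability of improvement (PI), or expected improvement (EI). This paper determines how fast the value found by these rules grows when the ball is infinite-dimensional, the objective is drawn from the RBF prior, the noise is Gaussian with positive variance, and the acquisition functional is maximized exactly. After $T$ evaluations, iGP-UCB with logarithmic weights attains order $(T\log T)^{1/4}$, while PI and EI with the best observation as incumbent attain order $T^{1/3}(\log T)^{1/6}$. These two-sided rates hold with positive probability from any first query, and with probability tending to one as an orthogonal initial design grows. The optimal order is $T^{1/2}$, so all three rules can be improved polynomially. Under the same conditions, we identify which regular exploration schedules reach the optimum.

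## Introduction

Bayesian optimization selects each evaluation of an unknown objective by maximizing an acquisition function computed from a Gaussian process (GP) posterior. Vien, Zimmermann, and Toussaint (2018) carried this scheme over to objectives whose argument is a function. They search an RKHS ball, use an RBF kernel built from the RKHS norm, and propose three acquisition functionals. For iGP-UCB they state a cumulative regret bound modeled on that of Srinivas et al. (2012).

On an infinite-dimensional ball, a sample from this prior is almost surely unbounded, so no finite regret bound applies to it. The meaningful question is how large a value an algorithm finds with $T$ evaluations. We answer it for noisy evaluations and exact acquisition maximization, without sparsification or hyperparameter tuning. There are three contributions.

**First**, we prove lower bounds on the number of evaluations that each rule needs. **Second**, we show that they are tight up to constants, for every radius and every positive noise level:

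| Method | Value after $T$ evaluations | Evaluations to reach value $L$ |
|---|---|---|
| iGP-UCB, $\beta_t\asymp\log t$ | $(T\log T)^{1/4}$ | $L^4/\log L$ |
| PI and EI | $T^{1/3}(\log T)^{1/6}$ | $L^3/\sqrt{\log L}$ |
| Best possible | $T^{1/2}$ | $L^2$ |

**Third**, we find the rate for every regular schedule of weights $\beta_t$ or improvement margins $\xi_t$. It is optimal exactly when $\beta_t\gtrsim t$, respectively $\xi_t\gtrsim\sqrt t$.

The rates for the three rules hold with positive probability from any first query. The probability tends to one with the size of an orthogonal initial design. For iGP-UCB it also tends to one without initial data as $\beta_1\to\infty$.

The closest earlier work is by Deshpande and Montanari (2013). They obtain the square-root law for a purpose-built policy in high-dimensional Bayesian linear bandits, and note that existing guarantees for confidence-bound methods typically become trivial there. Our benchmark adapts that law, and we borrow their idea of tracking the norm of the posterior mean. Wu et al. (2023) observe empirically that GP-UCB falls behind local methods on high-dimensional sample paths. Wang and Zhang (2023) and Xu (2026) prove that GP-UCB is suboptimal on worst-case objectives when its weights are large. Here the objective comes from the algorithm's own prior, and the weights are too small. Shilton et al. (2020) analyze functional optimization under a finite effective dimension, which we do not assume.

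## Background

### Gaussian Process

Let $\mathcal H$ be an infinite-dimensional separable RKHS, and let $\mathbb B=\{h:\|h\|\le C\}$ with $C>0$. Put $\rho=e^{-C^2}$. The objective is a jointly measurable version of $f\sim\mathcal{GP}(0,K)$, where
$$K(g,h)=\exp(-\|g-h\|^2/2).$$
Other bandwidths amount to changing $C$. A query $h_t\in\mathbb B$ returns $y_t=f(h_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\tau^2)$ and $\tau>0$.

Rounds are counted after a finite initial data set $\mathcal D_0$ of such evaluations. The posterior mean and standard deviation after round $t$ are $\mu_t$ and $\sigma_t$. The $\sigma$-field $\mathcal F_{t-1}$ contains everything known just before $y_t$ is observed, including $h_t$.

We use the standard feature map
$$\Psi(h)=e^{-\|h\|^2/2}\bigoplus_{p\ge0}\frac{h^{\otimes p}}{\sqrt{p!}}\ \in\ \mathcal T:=\bigoplus_{p\ge0}\mathcal H^{\otimes p},$$
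which satisfies $\langle\Psi(g),\Psi(h)\rangle=K(g,h)$. Differentiating $K$ shows that $\|\Psi'\|=1$ and $\|\Psi''\|=\sqrt3$ along any line of unit speed. For $v\in\mathcal T$, write $v(h)=\langle v,\Psi(h)\rangle$, and let $v^{(1)}\in\mathcal H$ be its component of degree one.

The mean $\mu_t\in\mathcal T$ is a linear combination of the features of the data. Also $\sigma_t^2(h)=\langle\Psi(h),\Sigma_t\Psi(h)\rangle$ for an invertible operator $0\preceq\Sigma_t\preceq I$. With $s_t=\sigma_{t-1}(h_t)$, the posterior update is
$$v_t=\frac{\Sigma_{t-1}\Psi(h_t)}{\sqrt{s_t^2+\tau^2}},\qquad \mu_t=\mu_{t-1}+z_tv_t,\qquad \Sigma_t=\Sigma_{t-1}-v_tv_t^*. \tag{1}$$
Here $z_t=(y_t-\mu_{t-1}(h_t))/\sqrt{s_t^2+\tau^2}$ is standard normal and independent of $\mathcal F_{t-1}$. It follows that
$$\|v_t\|^2\le\min\{1,s_t^2/\tau^2\},\qquad \sum_tv_t(h)^2\le1\quad\text{for every }h.$$

If a unit vector $e$ is orthogonal to $x$ and to all data points, the posterior formulas give
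$$\mu(x+re)=e^{-r^2/2}\mu(x),\qquad \sigma^2(x+re)=1-e^{-r^2}(1-\sigma^2(x))\ge1-e^{-r^2}. \tag{2}$$

### Bayesian Optimization: Acquisition Functionals

Let $y_t^*$ be the largest observation so far, including $\mathcal D_0$. For a margin $\xi_t\ge0$, put $\gamma=(\mu_{t-1}-y_{t-1}^*-\xi_t)/\sigma_{t-1}$. In round $t$, BFO maximizes one of
$$u_{\rm UCB}=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1},\qquad u_{\rm PI}=\Phi(\gamma),\qquad u_{\rm EI}=\sigma_{t-1}\big[\gamma\Phi(\gamma)+\phi(\gamma)\big]$$
over $\mathbb B$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. PI and EI require $\mathcal D_0\ne\emptyset$. Vien, Zimmermann, and Toussaint use $\xi_t=0$.

By (2), the maximization reduces to a finite-dimensional ball, so maximizers exist. Ties may be broken in any measurable way.

## Functional Optimization: Rates of Growth

### Problem Statement

We measure progress by
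$$M_T=\max_{h\in\mathbb B}\mu_T(h),$$
the conditional expected value of the best recommendation after $T$ rounds. We also consider the average value of the queries.

Fix $\kappa\in(0,1]$. A schedule is *regular* if it is nondecreasing and, for all $t\ge1$,
$$\beta_t\ge\kappa\log(t+1)\ \text{ and }\ \beta_{2t}\le\beta_t/\kappa,\qquad\text{respectively}\qquad \xi_{2t}\le\xi_t/\kappa.$$
Examples are $\xi_t=0$, and $\beta_t=\beta_1+A\log t$ with $\beta_1\ge A>0$ and $\kappa=\min\{1/2,A\}$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $C,\tau,\kappa$.

### Naive Approach

Let $e_1,e_2,\dots$ be orthonormal. The values $f(Ce_i)$ have common correlation $\rho<1$, which shows that $\sup_{\mathbb B}f=\infty$ almost surely. We call $Ce_1,\dots,Ce_m$ an *orthogonal design*. This non-adaptive design already has the optimal order.

**Proposition 1.** *Every algorithm started without data satisfies $\mathbb EM_T\le\sqrt T$. Almost surely, for all large $m$, the posterior mean $\mu$ of the orthogonal design of size $m$ satisfies*
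$$\max_{\mathbb B}\mu\ \ge\ \tfrac12\rho^2C^2\|\mu\|\ \gtrsim\ \sqrt m.$$

### Bayesian Functional Optimization

The first three lemmas concern an arbitrary posterior $(\mu,\sigma,\Sigma)$, with $M=\max_{\mathbb B}\mu$.

**Acquisition functionals.** All three rules act as confidence bounds, with different weights. For PI this is known (Jones 2001; Wang, Zhou, and Jegelka 2016).

**Lemma 1.** *Let $h$ maximize PI or EI with threshold $Y=y^*+\xi$, and suppose $\Delta=Y-\mu(h)>0$. Then $h$ maximizes $\mu+b\sigma$ over $\mathbb B$ for some $b$ with $\Delta\le b\sigma(h)\le\Delta+1$.*

**Lemma 2.** *(i) If $h$ maximizes $\mu+b\sigma$ over $\mathbb B$, with $b>0$, then*
$$b\sigma(h)\ \ge\ \mu(h)+b\sigma(h)-M\ \gtrsim\ \frac{b^2}{b+\|\mu\|}.$$
*(ii) If $\mu\neq0$, then $M\ge\frac15\min\{1,C\}\,\|\mu^{(1)}\|^2/\|\mu\|-|\mu(0)|$.*

**The anchor of a query.** For $w\in\mathcal T$, define $B_w:\mathcal T\to\mathcal H$ by
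$$\langle B_w\zeta,y\rangle=\langle w,y\otimes\zeta\rangle.$$
The map $w\mapsto B_w$ is linear, and $\|B_w\|_{\rm HS}\le\|w\|$ in Hilbert–Schmidt norm. The next lemma assigns to each query an *anchor* $x$, lying in an ellipsoid determined by $\mu$. Up to an error measured at the anchor, it bounds the variance at the query and shows that a fixed share of it goes into learning the linear part of $f$.

**Lemma 3.** *There are constants $c_1>0$ and $c_2\in(0,1)$ with the following property. Let $h$ maximize $\mu+b\sigma$ over $\mathbb B$, with $b>0$. Put $L=\max\{M,b\}$, $s=\sigma(h)$ and $v=\Sigma\Psi(h)/\sqrt{s^2+\tau^2}$. Then some $x=B_\mu\zeta$ with $\|\zeta\|\le c_1/L$ satisfies*
$$s^2\lesssim\frac{b^2}{L^2}+|v(x)|,\qquad \|v^{(1)}\|^2\ge c_2s^2-3|v(x)|.$$

**Learning at the anchors.** The ellipsoid moves with the data, but the errors still have a small sum. For a Hilbert–Schmidt operator $A:\mathcal T\to\mathcal H$, define
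$$S(A)=e^{-\|A\|_{\rm HS}^2/2}\bigoplus_{p\ge0}\frac{A^{\otimes p}}{\sqrt{p!}}\ :\ \bigoplus_{p\ge0}\mathcal T^{\otimes p}\to\mathcal T.$$
For $\ell>0$, put $X_t^\ell=\|S(B_{\mu_{t-1}}/\ell)^*v_t\|^2$.

**Lemma 4.** *The following hold for any algorithm.*

*(i) If $x=B_{\mu_{t-1}}\zeta$ with $\|\zeta\|\le1/(2\ell)$, then $v_t(x)^2\le\frac43\exp(\|\mu_{t-1}\|^2/\ell^2)X_t^\ell$.*

*(ii) Let $\mathcal I$ be a random interval of rounds with $\{t\in\mathcal I\}\in\mathcal F_{t-1}$. If $\sum_{t\in\mathcal I}\|v_t\|^2\le V$ for a deterministic $V$, then*
$$\mathbb E\Big(\sum_{t\in\mathcal I}X_t^\ell\Big)^2\le3\,(1+3V/\ell^2)^2.$$

Part (ii) is a nonlinear version of the quadratic potential argument for least squares (Lai and Wei 1982; Dani, Hayes, and Kakade 2008).

### Theoretical Results

Put $\omega_T=\xi_T+\sqrt{\log(T+1)}$ and
$$a_T=\begin{cases}\min\{T^{1/2},(T\beta_T)^{1/4}\}&\text{for iGP-UCB},\\[2pt] \min\{T^{1/2},(T\omega_T)^{1/3}\}&\text{for PI and EI}.\end{cases}$$
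We say that the start has *level* $n\ge1$ if
$$\|\mu_0\|^2\le n\qquad\text{and}\qquad M_0\ge\kappa\sqrt n.$$
For iGP-UCB, the second condition may be replaced by $\beta_1^{1/2}\ge\kappa\sqrt n$.

**Theorem 1.** *There are $c\ge1$ and $\pi_n\to0$, depending only on $C,\tau,\kappa$, such that the following holds. Run iGP-UCB, PI or EI in the model above, with a regular schedule and a start of level $n$. Then, with probability at least $1-\pi_n$ given $\mathcal D_0$,*
$$a_T/c\ \le\ M_T\ \le\ c\,a_T\qquad\text{for all sufficiently large }T.$$
*If $a_T=o(\sqrt T)$, then on the same event these bounds also hold for $T^{-1}\sum_{t\le T}f(h_t)$.*

The level $n$ stays fixed as $T\to\infty$. The usual ways of starting supply it.

**Corollary 1.** *For regular schedules, the bounds of Theorem 1 hold, with a possibly larger $c$:*

*(a) for iGP-UCB without initial data, with probability tending to one as $\beta_1\to\infty$;*

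*(b) for each rule after an orthogonal design of size $m$, with probability tending to one as $m\to\infty$;*

*(c) for each rule after one arbitrary evaluation, with positive probability.*

In the usual logarithmic schedules, the limit in (a) corresponds to letting the nominal failure probability tend to zero.

The exponents have a simple heuristic explanation. At value $M$, a step of length $r$ in an unexplored direction loses about $Mr^2$ in mean and gains a bonus of about $br$. The rule therefore takes $r\approx b/M$, and the observation raises $M^2$ by about $r^2$. For iGP-UCB this gives $M^4\approx\beta T$. For PI and EI the threshold lies about $\omega$ above $M$, so $br\approx\omega$ and $M^3\approx\omega T$.

This picture ignores that a global maximizer may jump among many uncertain peaks of the posterior mean. Lemmas 3 and 4 control such jumps while $\max\{M,b\}$ is at least a fixed fraction of the square root of the accumulated variance. An induction shows that this condition persists forever. Complete proofs are in the supplementary material below.

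## Conclusion

Under the RBF prior with noise, and for the starts in Corollary 1, the three BFO rules explore too little. Their growth exponents are $1/4$, $1/3$ and $1/3$. Larger weights or margins raise each exponent to $1/2$, and no algorithm exceeds that order in expectation.

We have not shown that the rates hold with probability one from every start, and we have not optimized the constants. Constant weights, posterior-mean incumbents and sparsified queries are not covered.

## Supplementary Material

### Proof of Proposition 1

We have $M_T\le\|\mu_T\|$, and (1) gives $\mathbb E\|\mu_T\|^2=\sum_{t\le T}\mathbb E\|v_t\|^2\le T$.

For the orthogonal design, put $\nu=1-\rho+\tau^2$. The observations can be represented as $y_i=\sqrt\rho\,G+\sqrt\nu\,G_i$ with independent standard normals. Then $\mu=\sum_i\alpha_i\Psi(Ce_i)$, where
$$\alpha_i=\frac{y_i-\bar y}{\nu}+\frac{\bar y}{\rho m+\nu}$$
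and $\bar y$ is the sample mean. Almost surely, $\|\alpha\|^2/m\to1/\nu$ and $\sum_i\alpha_i=O(1)$. Hence $\|\mu\|^2=(1-\rho)\|\alpha\|^2+O(1)$.

Take $h=C\sum_i\alpha_ie_i/\|\alpha\|$. Since $u(e^u-1)\ge\rho u^2$ for $|u|\le C^2$,
$$\mu(h)=\rho\sum_i\alpha_ie^{C^2\alpha_i/\|\alpha\|}\ge\rho^2C^2\|\alpha\|-O(1).$$
Both inequalities follow. ∎

### Proof of Lemma 1

Put $x=\Delta/\sigma(h)>0$. For PI, optimality says that $\mu(g)+x\sigma(g)\le Y$ on $\mathbb B$, with equality at $h$. Take $b=x$.

For EI, let $Z$ be standard normal. Restricting the expectation to $\{Z>x\}$ gives
$$u_{\rm EI}(g)=\mathbb E\big(\mu(g)-Y+\sigma(g)Z\big)_+\ge\Phi(-x)(\mu(g)-Y)+\phi(x)\sigma(g),$$
with equality at $g=h$. So $h$ also maximizes the right side. Take $b=\phi(x)/\Phi(-x)$, which lies in $[x,x+1]$ by the standard bounds on Mills' ratio, and use $\sigma(h)\le1$. ∎

### Proof of Lemma 2

(i) The first inequality is $\mu(h)\le M$. Let $x$ maximize $\mu$, take $e$ as in (2), and put $x'=\sqrt{1-u^2}\,x+uCe\in\mathbb B$ for $u\in[0,1]$. Since $\mu$ is $\|\mu\|$-Lipschitz and bounded by $\|\mu\|$, (2) gives
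$$\mu(x')\ge M-(1+C)^2\|\mu\|u^2,\qquad \sigma(x')\ge u\sqrt{1-\rho}.$$
Choose $u=b\sqrt{1-\rho}\,/\,[2(1+C)^2(b+\|\mu\|)]$. Then $\mu(x')+b\sigma(x')-M\ge\frac12ub\sqrt{1-\rho}$, as required.

(ii) For $\|x\|\le1$, Cauchy–Schwarz on the components of degree at least two gives
$$e^{\|x\|^2/2}\mu(x)\ge\mu(0)+\langle\mu^{(1)},x\rangle-\|\mu\|\|x\|^2.$$
Take $x=\min\{1,C\}\mu^{(1)}/(2\|\mu\|)$, and use $e^{-1/8}/4\ge1/5$. ∎

### Proof of Lemma 3

Write $B=B_\mu$, $D=\sqrt{1+C^2}$ and $\delta=\rho/8$. The range of $B$ lies in the span of the data.

**Locating the anchor.** Let $\tilde\mu(y)=e^{\|y\|^2/2}\mu(y)$. The components of $\mu$ are symmetric tensors, so
$$\nabla\tilde\mu(y)=e^{\|y\|^2/2}BJ(y),\qquad J(y)=e^{-\|y\|^2/2}\bigoplus_{p\ge0}\sqrt{\tfrac{p+1}{p!}}\;y^{\otimes p}. \tag{3}$$
On $\mathbb B$ we have $\|J(y)\|^2=1+\|y\|^2\le D^2$. The functional $\sigma=\|\Sigma^{1/2}\Psi\|$ is positive, smooth and 1-Lipschitz.

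At the maximizer, $\nabla\mu(h)+b\nabla\sigma(h)=\lambda h$ for some $\lambda\ge0$. By (3), and because $\mu(h)+b\sigma(h)\ge M$,
$$mh=BJ(h)+b\nabla\sigma(h),\qquad m:=\mu(h)+\lambda\ge M-b. \tag{4}$$

Let $P$ project orthogonally onto the span of the left singular vectors of $B$ whose singular values exceed $\delta b/D$. With $B^\dagger$ the pseudoinverse, put
$$x=Ph,\qquad \zeta=B^\dagger x,\qquad r=\|h-x\|.$$
Then $x=B\zeta$, and
$$\|B^\dagger P\|\le\frac D{\delta b},\qquad\|B^\dagger PB\|\le1,\qquad\|(I-P)B\|\le\frac{\delta b}D.$$

If $M\ge2b$, then $m\ge L/2$, and (4) gives $\|\zeta\|\le4D/(\delta L)$ and $r\le4b/L$. If $M<2b$, then $L<2b$, and $\|h\|\le C$ gives $\|\zeta\|\le2CD/(\delta L)$ and $r\le2Cb/L$. In both cases, with $c_1=(4+2C)D/\delta$,
$$\|\zeta\|\le c_1/L,\qquad r\le c_1b/L. \tag{5}$$

**Comparison with an unexplored direction.** Let $h'=x+re$, with $e$ as in (2). Then $\|h'\|=\|h\|$ and $\mu(h')=e^{-\|h\|^2/2}\tilde\mu(x)$. Integrate (3) along the segment from $x$ to $h$, whose points have norm at most $\|h\|$. Since $h-x=(I-P)h$, this gives
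$$|\mu(h)-\mu(h')|\le\delta br.$$

Put $\chi=\Psi(h)-e^{-r^2/2}\Psi(x)$. Direct computation gives
$$\|\chi\|^2=1-e^{-r^2}\le r^2,\qquad\chi^{(1)}=e^{-\|h\|^2/2}(h-x).$$
Optimality of $h$ and (2) yield $s\ge\sigma(h')-\delta r\ge\|\chi\|-\delta r$. Therefore
$$\|\chi\|^2-s^2\le2\delta r^2. \tag{6}$$

**The two inequalities.** Let $q=\Sigma\Psi(h)$. Then $q(h)=s^2$, and $\|q\|^2\le s^2$ because $\Sigma^2\preceq\Sigma$. Expanding the square,
$$0\le\|q-\chi\|^2\le\|\chi\|^2-s^2+2|q(x)|. \tag{7}$$
Thus $s^2\le r^2+2|q(x)|$. Together with (5) and $|q(x)|\le\sqrt{1+\tau^2}\,|v(x)|$, this proves the first claim.

Next, $\frac12\|\chi^{(1)}\|^2\ge4\delta r^2$. By (6) and (7),
$$\|q^{(1)}\|^2\ge\tfrac12\|\chi^{(1)}\|^2-\|q-\chi\|^2\ge2\delta r^2-2|q(x)|\ge2\delta s^2-3|q(x)|.$$
Since $\|v^{(1)}\|^2\ge\|q^{(1)}\|^2/(1+\tau^2)$, the second claim holds with $c_2=2\delta/(1+\tau^2)$. ∎

### Proof of Lemma 4

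(i) Put $A=B_{\mu_{t-1}}/\ell$ and $U=\bigoplus_p(\ell\zeta)^{\otimes p}$. Then $\|U\|^2\le4/3$ and
$$\Psi(x)=e^{(\|A\|_{\rm HS}^2-\|x\|^2)/2}\,S(A)U.$$
Take the inner product with $v_t$ and apply Cauchy–Schwarz.

(ii) We have $\langle S(A),S(A')\rangle_{\rm HS}=\exp(-\|A-A'\|_{\rm HS}^2/2)$. So $S$ is itself an RBF feature map. It has Hilbert–Schmidt norm one, and its first two derivatives along a line of unit speed have norms $1$ and $\sqrt3$. In particular, $X_t:=X_t^\ell\le1$.

Define
$$G_t(w)=\operatorname{tr}\big[S(B_w/\ell)^*\,\Sigma_t\,S(B_w/\ell)\big]\in[0,1].$$
Its second derivative in a direction $v$ is at most $2(1+\sqrt3)\|v\|^2/\ell^2\le6\|v\|^2/\ell^2$. By (1), $G_t(\mu_{t-1})=G_{t-1}(\mu_{t-1})-X_t$. Both $G_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable, so Taylor's formula gives
$$\mathbb E[G_t(\mu_t)\mid\mathcal F_{t-1}]\le G_{t-1}(\mu_{t-1})-X_t+3\|v_t\|^2/\ell^2.$$

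Multiply by $\mathbf 1\{t\in\mathcal I\}$ and sum over $u<t\le N$. The differences of $G$ telescope because $\mathcal I$ is an interval. Letting $N\to\infty$ gives, for every $u\ge0$,
$$\mathbb E\Big[\sum_{t\in\mathcal I,\,t>u}X_t\ \Big|\ \mathcal F_u\Big]\le F:=1+3V/\ell^2.$$
Consequently,
$$\mathbb E\Big(\sum_{t\in\mathcal I}X_t\Big)^2=\mathbb E\sum_{u\in\mathcal I}X_u\Big(X_u+2\sum_{t\in\mathcal I,\,t>u}X_t\Big)\le F(1+2F)\le3F^2.\qquad∎$$

### Concentration

From now on we condition on a start of level $n$. Put
$$\Gamma_t=n+\sum_{i\le t}s_i^2,\qquad j_0=\lfloor\log_4n\rfloor,\qquad\eta_t=\tfrac\tau4\sqrt{\log(t+1)}.$$
For PI and EI, call round $t$ *exceptional* if $y_{t-1}^*-\mu_{t-1}(h_t)\le\eta_t$. All other rounds, including every round of iGP-UCB, are *ordinary*. Let $N_t$ count the exceptional rounds up to $t$.

**Lemma 5.** *With probability tending to one as $n\to\infty$, uniformly over starts and schedules, the following hold for all $t\ge0$.*

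*(a) For $\Pi$ equal to the identity or to the projection onto degree one,*
$$\Big|\,\|\Pi(\mu_t-\mu_0)\|^2-\sum_{i\le t}\|\Pi v_i\|^2\Big|\le\Gamma_t^{3/4}.$$

*(b) $|\mu_t(x)-\mu_0(x)|\le n^{1/4}$ for $x=0$ and for a fixed maximizer $x$ of $\mu_0$.*

*(c) $N_t\le(n+t)^{3/5}$.*

*Proof.* (a) Put $Y_t=\Pi(\mu_t-\mu_0)$. The expression inside the absolute value is a martingale with increments
$$(z_t^2-1)\|\Pi v_t\|^2+2z_t\langle Y_{t-1},v_t\rangle.$$
Their conditional variances are at most $2\|v_t\|^2+4\langle Y_{t-1},v_t\rangle^2$. By (1),
$$\mathbb E[\langle Y_t,\Sigma_tY_t\rangle\mid\mathcal F_{t-1}]\le\langle Y_{t-1},\Sigma_{t-1}Y_{t-1}\rangle-\langle Y_{t-1},v_t\rangle^2+\|v_t\|^2.$$
So $\mathbb E\sum\langle Y_{t-1},v_t\rangle^2\le\mathbb E\sum\|v_t\|^2$ for sums up to any stopping time.

Stop at the last $t$, possibly infinite, with $\Gamma_t\le4^{j+1}$. This is a stopping time because $\Gamma_{t+1}$ is $\mathcal F_t$-measurable. The stopped martingale has variance at most $6\cdot4^{j+1}/\tau^2$. By Doob's inequality, its absolute value ever exceeds $4^{3j/4}$ with probability $\lesssim2^{-j}$. Sum over $j\ge j_0$.

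(b) Apply Doob's inequality, using $\sum_tv_t(x)^2\le1$.

(c) An exceptional round $t\le T$ raises $y^*$ by at least one whenever $z_t\ge(\eta_T+1)/\tau$. This has conditional probability $\gtrsim T^{-1/20}$. Moreover, Doob's inequality gives
$$\mathbb E(y_T^*-y_1^*)\le2\,\mathbb E\max_{t\le T}|y_t|\lesssim\mathbb E\max_{t\le T}\|\mu_{t-1}\|+\mathbb E\max_{t\le T}|z_t|\lesssim\sqrt{n+T}.$$
Hence $\mathbb EN_T\lesssim(n+T)^{11/20}$. By Markov's inequality, the number of exceptional rounds with $n+t\le2^{i+1}$ exceeds $2^{3i/5}$ with probability $\lesssim2^{-i/20}$. Sum over $i\ge\lfloor\log_2n\rfloor$. ∎

### Proof of Theorem 1

We may assume that $n$ exceeds a constant, by setting $\pi_n=1$ otherwise. Work on the event of Lemma 5. Part (a) gives
$$\|\mu_t\|\lesssim\sqrt{\Gamma_t}. \tag{8}$$

In an ordinary round, $h_t$ maximizes $\mu_{t-1}+b_t\sigma_{t-1}$ for some $b_t>0$. For iGP-UCB, $b_t=\beta_t^{1/2}$. For PI and EI, Lemma 1 supplies $b_t$ with
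$$b_ts_t\ge\xi_t+\eta_t\gtrsim\omega_t. \tag{9}$$
Put $L_t=\max\{M_{t-1},b_t\}$, and let $x_t$ be the anchor from Lemma 3.

**Step 1: a lower bound on $\Gamma_T$.** We show that
$$\Gamma_T\gtrsim a_T^2\qquad\text{for all }T\ge1. \tag{10}$$
For $T<n$ this is immediate. For $T\ge n$, Lemma 5(c) shows that at least $T/4$ rounds in $[T/2,T]$ are ordinary. In each of them, Lemma 2(i) and (8) give $s_t\gtrsim\min\{1,b_t/\sqrt{\Gamma_T}\}$. By regularity and (9),
$$\Gamma_T\gtrsim T\min\{1,\beta_T/\Gamma_T\}\quad\text{for iGP-UCB},\qquad\Gamma_T\gtrsim T\min\{1,\omega_T/\sqrt{\Gamma_T}\}\quad\text{for PI and EI}.$$
Each implies (10). In particular,
$$T\log(T+1)\lesssim\Gamma_T^2,\qquad N_T\lesssim\Gamma_T^{9/10}. \tag{11}$$
For the second bound, $N_T=0$ for iGP-UCB, while $n+T\lesssim\Gamma_T^{3/2}$ for PI and EI.

**Step 2: from linear information to value.** Consider the condition
$$\sum_{i\le t}\|v_i^{(1)}\|^2\ge c_2(\Gamma_t-n)-\tfrac14c_2\Gamma_t. \tag{$A_t$}$$
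Let $Q\ge4$ be a large constant. Suppose that $(A_t)$ holds and $\Gamma_t\ge Qn$. For large $Q$ and $n$, Lemma 5(a) gives
$$\|\mu_t^{(1)}\|\ge\big(\tfrac12c_2\Gamma_t-\Gamma_t^{3/4}\big)^{1/2}-\sqrt n\ge\tfrac14\sqrt{c_2\Gamma_t}.$$
Lemma 5(b) gives $|\mu_t(0)|\le2\sqrt n$. After enlarging $Q$, Lemma 2(ii) and (8) therefore yield $M_t\gtrsim\sqrt{\Gamma_t}$.

Suppose instead that $\Gamma_t<Qn$. Lemma 5(b) gives $M_t\ge M_0-n^{1/4}$. If round $t+1$ is ordinary, the starting condition then gives
$$L_{t+1}\ge\tfrac\kappa2\sqrt n\ge\tfrac\kappa2\sqrt{\Gamma_t/Q}.$$

We can thus fix a constant $\theta>0$ such that $(A_t)$ implies both
$$M_t\ge\theta\sqrt{\Gamma_t}\ \text{ if }\Gamma_t\ge Qn,\qquad L_{t+1}\ge\theta\sqrt{\Gamma_t}\ \text{ if round }t+1\text{ is ordinary}. \tag{12}$$

**Step 3: the induction.** For $j\ge j_0$, define
$$\mathcal I_j=\{t\ge1:4^j\le\Gamma_{t-1}<4^{j+1}\},\qquad\ell_j=\frac{\theta2^j}{2c_1},\qquad Z_j=\sum_{t\in\mathcal I_j}X_t^{\ell_j}.$$
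On every sample path, $\sum_{t\in\mathcal I_j}\|v_t\|^2\le4^{j+1}/\tau^2$. Lemma 4(ii) gives $\mathbb EZ_j^2\lesssim1$, so $\Pr(Z_j>j^{2/3})\lesssim j^{-4/3}$. After discarding a further event of probability $\lesssim j_0^{-1/3}$, we have $Z_j\le j^{2/3}$ for all $j\ge j_0$.

Condition $(A_0)$ is trivial. Assume $(A_0),\dots,(A_{T-1})$, and take an ordinary round $t\le T$ in $\mathcal I_j$. By (12), $c_1/L_t\le1/(2\ell_j)$. By (8), $\|\mu_{t-1}\|/\ell_j\lesssim1$. Lemma 4(i) therefore gives
$$v_t(x_t)^2\lesssim X_t^{\ell_j}.$$

By (11), every $t\in\mathcal I_j$ satisfies $t\log(t+1)\lesssim16^j$, so $|\mathcal I_j|\lesssim16^j/j$. By Cauchy–Schwarz, the sum of $|v_t(x_t)|$ over the ordinary rounds $t\le T$ in $\mathcal I_j$ is
$$\lesssim\sqrt{|\mathcal I_j|Z_j}\lesssim4^jj^{-1/6}.$$
Summing over $j\le\log_4\Gamma_T$ and using (11),
$$\mathcal E_T:=N_T+\sum_{t\le T\text{ ordinary}}|v_t(x_t)|\ \lesssim\ \frac{\Gamma_T}{(\log\Gamma_T)^{1/6}}. \tag{13}$$

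Lemma 3 now gives $\sum_{t\le T}\|v_t^{(1)}\|^2\ge c_2(\Gamma_T-n)-3\mathcal E_T$. The constant in (13) does not depend on $n$ or $T$, and $\Gamma_T\ge n$. For large $n$ we therefore have $3\mathcal E_T\le c_2\Gamma_T/4$, which proves $(A_T)$.

Thus (12) and (13) hold at all times. With (8) and (10), they show that
$$M_T\asymp\sqrt{\Gamma_T}\gtrsim a_T\qquad\text{for all large }T. \tag{14}$$

**Step 4: an upper bound on $\Gamma_T$.** Let $\bar b_T$ be the largest $b_t$ among ordinary rounds $t\le T$. Once $\Gamma_T\ge2n$, the rounds $t\le T$ with $\Gamma_{t-1}\ge\Gamma_T/2$ contribute at least $\Gamma_T/2-1$ to $\sum s_t^2$. Lemma 3 and (12) give
$$\Gamma_T/2-1\lesssim T\bar b_T^2/\Gamma_T+\mathcal E_T.$$
By (13), for all large $T$,
$$\Gamma_T^2\lesssim T\bar b_T^2. \tag{15}$$
Also $\Gamma_T\le n+T\le2T$ for large $T$. For iGP-UCB this proves $\Gamma_T\lesssim a_T^2$.

For PI and EI we must bound the incumbent. The variable
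$$W=\sup_{i\ge1}\big(\epsilon_i-2\tau\sqrt{\log(i+1)}\big)_+$$
is integrable, so $\sup_t\mathbb E[W\mid\mathcal F_t]<\infty$ almost surely. For $1\le i\le t$,
$$y_i-M_t\le y_i-\mu_t(h_i)=\mathbb E[\epsilon_i\mid\mathcal F_t]\le2\tau\sqrt{\log(t+1)}+\mathbb E[W\mid\mathcal F_t].$$
Also $y_0^*-M_t\le y_0^*+2\sqrt n$. Hence $\max_{t\le T}(y_t^*-M_t)\le3\tau\sqrt{\log T}$ for all large $T$.

For such $T$ and ordinary $t\le T$, Lemmas 1 and 2(i) give
$$\frac{b_t^2}{b_t+\sqrt{\Gamma_T}}\lesssim y_{t-1}^*+\xi_t+1-M_{t-1}\lesssim\omega_T.$$
Therefore
$$\bar b_T^2\lesssim\omega_T^2+\omega_T\sqrt{\Gamma_T}. \tag{16}$$
Substituting into (15) gives $\Gamma_T\lesssim\sqrt T\,\omega_T+(T\omega_T)^{2/3}$. If $\omega_T\le\sqrt T$, the second term dominates. Otherwise we use $\Gamma_T\le2T$. In both cases $\Gamma_T\lesssim a_T^2$, and (14) gives $M_T\asymp a_T$.

**Step 5: the average value.** Suppose $a_T=o(\sqrt T)$. Then $\bar b_T=o(\sqrt T)$, by the definition of $a_T$ and by (16).

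The nonnegative gap $M_{t-1}-\mu_{t-1}(h_t)$ is at most $b_ts_t$ in ordinary rounds, and at most $2\|\mu_{t-1}\|$ in exceptional ones. Its sum up to $T$ is therefore
$$\lesssim\bar b_T\sqrt{T\Gamma_T}+N_T\sqrt{\Gamma_T}=o(Ta_T).$$
Regularity gives $\sum_{t\le T}M_{t-1}\asymp Ta_T$ for large $T$. Finally,
$$f(h_t)-\mu_{t-1}(h_t)=z_t\sqrt{s_t^2+\tau^2}-\epsilon_t.$$
Each of the two terms sums to $o(T)$ almost surely, by the martingale strong law. Hence $\sum_{t\le T}f(h_t)\asymp Ta_T$. ∎

### Proof of Corollary 1

Decreasing $\kappa$ preserves regularity.

(a) Here $\mu_0=0$, so the start has level $n=\beta_1$.

(b) Decrease $\kappa$ to at most $\rho^2C^2/2$. By Proposition 1, with probability tending to one the start has level $n=\|\mu_0\|^2\gtrsim m$.

(c) One observation $y>0$ at $h$ gives $\mu_0=y\Psi(h)/(1+\tau^2)$, so $M_0=\|\mu_0\|=y/(1+\tau^2)$. With positive probability, $n=M_0^2$ is so large that $\pi_n\le1/2$. ∎
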